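# Hölder error bounds and a relaxation method for B-stationary points of mathematical programs with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the mathematical program with equilibrium constraints (MPEC) with sufficiently smooth data, convex lower-level constraints, a bounded feasible set, and lower-level multipliers that can be chosen bounded. The multipliers need not be unique. We propose a relaxation method whose subproblems are Taylor models minimized globally. If the penalty parameter is bounded, every limit point is B-stationary for the MPEC itself, and for subanalytic data the iterates converge. Otherwise some limit point is an infeasible stationary point or violates a Hölder error bound with user-chosen exponents. From a nearly feasible start, the latter case is excluded for strongly monotone problems with regular, uncoupled upper-level constraints, and for analytic problems if the exponents are small enough. Given such a start and a fixed number of inequality constraints, a point near an approximate B-stationary point is found in polynomial time if the error bound has exponent above 1/2 for the equations and above 1/3 for the inequalities. At either threshold the task is NP-hard.

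**Key words.** B-stationary point, complexity, error bound, global convergence, mathematical programming with equilibrium constraints

## 1. Introduction

Let $f$, $c$, $g$ and $F$ map $\Re^{n+m}$ into $\Re$, $\Re^p$, $\Re^\ell$ and $\Re^m$, respectively. We study the MPEC
$$\min\ f(x,y)\quad\text{s.t.}\quad c(x,y)\le0,\quad y\in\mathcal S(x),\tag{1}$$
where, with $Y(x)=\{y\mid g(x,y)\le0\}$,
$$\mathcal S(x)=\{y\in Y(x)\mid F(x,y)^\top(u-y)\ge0\ \ \forall u\in Y(x)\}.\tag{2}$$

Liu and Sun [15] replace (2) by its KKT system, relax the complementarity conditions and apply an interior-point method. They assume linearly independent active lower-level gradients, bounded iterates, and a rank condition on the KKT equation. Their Theorems 2 and 3 give strong stationarity when the penalty parameter is bounded. The other outcomes are weak, infeasible and singular stationary points. A singular stationary point is any feasible point at which the linear independence constraint qualification for MPEC (MPEC-LICQ) fails, so this outcome says nothing about the objective.

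Other methods give stronger conclusions under regularity of the complementarity system. An interior-penalty method is analyzed under MPEC-LICQ in [14]. B-stationary points are obtained by Birgin and Martínez [5] under MPEC-LICQ, by Nurkanović and Leyffer [19] under the Mangasarian–Fromovitz condition (MPEC-MFCQ), and by Hu et al. [13] for linear and quadratic programs with linear complementarity constraints. The smoothing method of [10] treats strongly monotone $F$, again with independent lower-level gradients.

When the multipliers are not unique, a local minimizer of the KKT reformulation need not be a local minimizer of (1) [8]. Gfrerer and Ye [12] showed that the generalized equation (2) can be metrically subregular while the constraint qualifications for the reformulation fail. We know of no method with a B-stationarity guarantee under their condition, or under Hölder error bounds of arbitrary exponent.

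This paper gives such a method. Under the convexity, boundedness and smoothness conditions of Assumption 1 below, it has the following properties.

1. The outcomes are B-stationary, infeasible stationary and singular points, where "singular" now means that a Hölder error bound fails (Theorem 1). Neither independence of lower-level gradients nor a rank condition is assumed.
2. From a nearly feasible start, only the first outcome occurs in two cases (Theorem 2). One is strongly monotone $F$, with solvable lower-level problems and upper-level constraints that involve $x$ alone and have a Lipschitzian error bound. The other is analytic data, with small enough exponents.
3. If the error bound holds with exponents $\alpha>1/2$ for the equations and $\gamma>1/3$ for the inequalities, $p+\ell$ is fixed, and the start is nearly feasible, the running time is polynomial (Theorem 3). Unless P = NP, neither strict inequality can be relaxed (Theorem 4).

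Several ingredients are known. Exact penalties of fractional order for MPEC are due to [16,17], and trust-region methods with piecewise linear models for MPEC appear in [22]. We use high-order models as in [7], the analysis of Taylor-like models from [9], and the Łojasiewicz argument of [1]. The polynomial bound rests on Bienstock's algorithm [3], which builds on [2]. Our contribution is to match the order of each model to the exponent of its penalty, to leave the multiplier free of the trust region, and to locate the two complexity thresholds.

The method is not a pure interior-point method. Barrier iterates may be used as trial points, but the guarantees come from nonconvex model problems. With high orders these can be as hard as (1). The results are theoretical, and no numerical tests are reported.

Section 2 defines the stationarity concepts and relates the error bound to other conditions. Section 3 introduces the relaxation and its model. Sections 4 and 5 treat the inner and outer loops. Section 6 gives the complexity results.

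We write $z=(x,y)$ and denote the feasible set of (1) by $\mathcal F$. The norm is Euclidean, $e$ is the vector of ones, and $c_+=\max\{c,0\}$. Gradients are columns.

## 2. Generalized stationary properties of MPEC

Put $H(z,\lambda)=F(z)+\nabla_yg(z)\lambda$. The multiplier set $M(z)$ consists of all $\lambda$ with
$$H(z,\lambda)=0,\quad \lambda\ge0,\quad g(z)\le0,\quad\lambda^\top g(z)=0.\tag{3}$$
Fix rational exponents $\alpha,\gamma\in(0,1]$ and set
$$a=\lfloor1/\alpha\rfloor,\qquad b=\lfloor1/\gamma\rfloor,\qquad\nu=\min\{(a+1)\alpha,(b+1)\gamma\}.$$
Both terms in the minimum lie in $(1,2]$. The principal choice is $(\alpha,\gamma)=(1,1/2)$, for which $a=1$, $b=2$ and $\nu=3/2$. The following conditions are in force throughout.

**Assumption 1.**

(1) Each $g_j(x,\cdot)$ is convex.

(2) Numbers $r\ge1$ and $\lambda_{\max}$ are known such that $\mathcal F\subset\Omega=\{z\mid\|z\|\le r\}$ and, for every $z\in\mathcal F$, the set $M(z)$ meets $\Lambda=[0,\lambda_{\max}]^\ell$.

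(3) $f\in C^2$, $F\in C^{a+1}$, $c\in C^{b+1}$ and $g\in C^{\max\{a+2,b+1\}}$.

For the principal choice, (3) is the smoothness assumed in [15], with one more derivative of $c$.

By convexity, (3) implies $y\in\mathcal S(x)$. Conversely, if $y\in\mathcal S(x)$ and $g(x,\hat y)\le-\eta e$ for some $\hat y$ and $\eta>0$ (the Slater condition), then multipliers exist. Convexity shows that each of them satisfies
$$\eta\|\lambda\|_1\le-\lambda^\top g(x,\hat y)\le F(z)^\top(\hat y-y).\tag{4}$$
Hence suitable $r$ and $\lambda_{\max}$ exist whenever $\mathcal F$ is compact and the Slater condition holds at its points.

We measure infeasibility by
$$\theta(z,\lambda)=\max\{0,\ \max_ic_i(z),\ \max_jg_j(z),\ -\lambda^\top g(z)\},$$
$$R(z,\lambda)=\|H(z,\lambda)\|^\alpha+\theta(z,\lambda)^\gamma,\qquad V(z)=\min_{\lambda\in\Lambda}R(z,\lambda).$$
The function $V$ is continuous and $\mathcal F=\{z\in\Omega\mid V(z)=0\}$. In particular, $\mathcal F$ is compact.

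**Definition 1.** A point $z\in\mathcal F$ is **$\epsilon$-B-stationary** if $\nabla f(z)^\top d\ge-\epsilon\|d\|$ for all $d$ in the tangent cone $\mathcal T(z;\mathcal F)$. It is **B-stationary** if this holds with $\epsilon=0$.

This is the concept of [15, Definition 1]. Under the hypotheses of [15, Proposition 1], which include MPEC-LICQ, it is equivalent to strong stationarity.

**Definition 2.**

(1) The **error bound EB$(\alpha,\gamma)$** holds at $\bar z\in\mathcal F$ if, for some $\kappa$,
$$\operatorname{dist}(z,\mathcal F)\le\kappa V(z)\tag{5}$$
for all $z\in\Omega$ near $\bar z$. Otherwise $\bar z$ is **singular**.

(2) A point $\bar z\in\Omega\setminus\mathcal F$ is an **infeasible stationary point** if $V(z)\ge V(\bar z)-o(\|z-\bar z\|)$ for $z\in\Omega$.

If $\mathcal F\neq\emptyset$ has no singular point, compactness gives (5) on all of $\Omega$ with a single $\kappa$.

The next estimate is of the type used to prove Hölder continuity for parametric variational inequalities [23].

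**Lemma 1.** *Fix $x$, and let $\Phi$ be strongly monotone with modulus $\sigma$. Let $(y',\lambda')$ satisfy (3) with $\Phi$ in place of $F(x,\cdot)$. If $\lambda\ge0$, $\theta\ge0$, $g(x,y)\le\theta e$, $-\lambda^\top g(x,y)\le\theta$ and $h=\Phi(y)+\nabla_yg(x,y)\lambda$, then*
$$\|y-y'\|\le\|h\|/\sigma+\sqrt{(1+\|\lambda'\|_1)\theta/\sigma}.$$

*Proof.* We suppress $x$. Strong monotonicity and convexity give
$$\begin{aligned}\sigma\|y-y'\|^2&\le h^\top(y-y')+\lambda^\top\nabla_yg(y)^\top(y'-y)+\lambda'^\top\nabla_yg(y')^\top(y-y')\\&\le\|h\|\|y-y'\|+\lambda^\top(g(y')-g(y))+\lambda'^\top(g(y)-g(y'))\\&\le\|h\|\|y-y'\|+(1+\|\lambda'\|_1)\theta.\end{aligned}$$
Solving this quadratic inequality proves the claim. ∎

**Proposition 1.** *Each of (1)–(3) implies EB$(1,1/2)$ at $\bar z\in\mathcal F$.*

*(1) Near $(\bar z,\bar\lambda)$, for every $\bar\lambda\in M(\bar z)\cap\Lambda$, the distance to the solution set of (3) and $c\le0$ is at most a multiple of*
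$$E(z,\lambda)=\|H(z,\lambda)\|+\|c(z)_+\|+\|\min\{\lambda,-g(z)\}\|.$$

*(2) The Slater condition holds at $\bar x$, and for $z$ near $\bar z$ with $y\in Y(x)$,*
$$\operatorname{dist}(z,\mathcal F)=O\big(\operatorname{dist}(0,F(z)+N_{Y(x)}(y))+\|c(z)_+\|\big),$$
*where $N_{Y(x)}$ is the normal cone.*

*(3) The function $c$ depends on $x$ alone, and $X=\{x\mid c(x)\le0\}$ satisfies $\operatorname{dist}(x,X)=O(\|c(x)_+\|)$ for $\|x\|\le r$. For all $x\in X$, the set $Y(x)$ is nonempty and $F(x,\cdot)$ is strongly monotone with a common modulus.*

*Moreover:*

*(4) If the data are real analytic and $\mathcal F\ne\emptyset$, there is $\gamma_0>0$ such that (5) holds on $\Omega$ whenever $\alpha,\gamma\le\gamma_0$.*

*Proof.* In (1)–(3) we have $R=\|H\|+\sqrt\theta$, and $\theta=O(\sqrt\theta)$ on $\Omega\times\Lambda$.

(1) If $g_j>0$, then $|\min\{\lambda_j,-g_j\}|\le\theta$. If $g_j\le0$, then
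$$\min\{\lambda_j,-g_j\}^2\le-\lambda_jg_j\le(1+\ell\lambda_{\max})\theta.$$
Thus $E=O(R)$. Suppose that $z^k\to\bar z$, $\lambda^k\in\Lambda$ and $\operatorname{dist}(z^k,\mathcal F)>kR(z^k,\lambda^k)$. Then $R(z^k,\lambda^k)\to0$, so a subsequence of $\lambda^k$ converges to a point of $M(\bar z)\cap\Lambda$. This contradicts the assumed bound at that point.

(2) Let $z$ be near $\bar z$, and let $y'$ be the projection of $y-F(z)$ onto $Y(x)$. It solves the variational inequality with $\Phi(u)=u-y+F(z)$. The points $y'$ are bounded, and so are their multipliers, by (4) with $\Phi$ in place of $F$. Lemma 1, with $\lambda$ attaining $V(z)$, gives $\|y'-y\|=O(V(z))$. Hence $z'=(x,y')$ is near $\bar z$.

The vector $F(z')-\Phi(y')$ belongs to $F(z')+N_{Y(x)}(y')$ and has norm $O(\|y'-y\|)$. Also $\|c(z')_+\|=O(V(z))$. The assumed bound at $z'$ now gives (5).

(3) Let $(z,\lambda)\in\Omega\times\Lambda$, and let $x'$ be a nearest point of $X$ to $x$. Then $\|x'-x\|=O(\theta)$. The set $\mathcal S(x')$ is a singleton $\{y'\}$, and $(x',y')\in\mathcal F$ has a multiplier in $\Lambda$. Replacing $x$ by $x'$ changes $H$ and $g$ by $O(\theta)$. Lemma 1 therefore gives $\|y-y'\|=O(\|H\|+\sqrt\theta)$.

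(4) The functions $\operatorname{dist}(z,\mathcal F)$ and $\|H\|+\theta$ are continuous and subanalytic on the compact set $\Omega\times\Lambda$, and the first vanishes wherever the second does. By the Łojasiewicz inequality [4, Theorem 6.4], the first is at most $C(\|H\|+\theta)^{\gamma_0}$ for some $C$ and $\gamma_0\in(0,1]$. Since $\|H\|$ and $\theta$ are bounded, smaller exponents also serve. ∎

Condition (1) holds if MPEC-MFCQ, or in particular MPEC-LICQ, holds at every multiplier: apply Robinson's stability theorem [20] to each branch of the complementarity conditions. The bound in (2) is the subregularity studied in [12]. The following example, in the spirit of [12,21], separates these conditions.

*Example 1.* Let $1/3<\beta<1$, $f=2y_2-x$, $c=(x-1,-x-1)$, and
$$F=(y_1-1,\ y_2-x),\qquad g=(y_1,\ y_1+y_2^2-\beta^2x^2).$$
Then $\mathcal F=\{(x,0,\beta x)\mid|x|\le1\}$, and Proposition 1(3) applies. For $x\ne0$ the only multiplier is $\lambda^\beta$, given by $1+2\lambda_2^\beta=1/\beta$ and $\lambda_1^\beta=1-\lambda_2^\beta$. At the origin, $M(0)=\{\lambda\ge0\mid\lambda_1+\lambda_2=1\}$.

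The origin is B-stationary only for $\beta=1/2$. Yet $(0,\lambda)$ is a local minimizer of the KKT reformulation for every $\beta$ and every $\lambda\in M(0)\setminus\{\lambda^\beta\}$. Moreover, the linearization of the reformulation at $(0,\lambda)$ does not depend on $\beta$. No test based on these linearizations can decide B-stationarity.

For such $\lambda$, put $z=(x,0,x/(1+2\lambda_2))$ and $\delta=|\lambda_2-\lambda_2^\beta|$. Then $H=0$, both $\theta$ and $E$ are $O(x^2\delta)$, and $\operatorname{dist}(z,\mathcal F)$ is of exact order $|x|\delta$. So the bound in Proposition 1(1) fails at every multiplier, and EB$(\alpha,\gamma)$ fails for every $\gamma>1/2$.

## 3. A relaxation of MPEC and its model

The number $\theta(z,\lambda)$ is the least $\theta\ge0$ for which
$$c(z)\le\theta e,\qquad g(z)\le\theta e,\qquad-\lambda^\top g(z)\le\theta.$$
In [15] the relaxation parameter follows a prescribed schedule. Here it is penalized. For $\rho\ge1$ define
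$$\phi(z,\lambda)=f(z)+\rho R(z,\lambda),\qquad P(z)=f(z)+\rho V(z).$$

At a point $z\in\Omega$, let $\hat H(d,\lambda)$ be the Taylor polynomial of order $a$ of $d\mapsto H(z+d,\lambda)$. Let $\hat c(d)$ and $\hat g(d)$ be the Taylor polynomials of order $b$ of $c(z+d)$ and $g(z+d)$. Form $\hat\theta(d,\lambda)$ from $\hat c,\hat g$ as $\theta$ is formed from $c,g$. The model of $\phi$ is
$$\psi(d,\lambda)=f(z)+\nabla f(z)^\top d+\rho\big(\|\hat H(d,\lambda)\|^\alpha+\hat\theta(d,\lambda)^\gamma\big).$$
Nothing is approximated in $\lambda$, so the model is accurate over all of $\Lambda$.

**Lemma 2.** *There is a constant $L$ such that, for $z,z+d\in\Omega$, $\lambda\in\Lambda$ and $\rho\ge1$,*
$$|\psi(d,\lambda)-\phi(z+d,\lambda)|\le L\rho\|d\|^\nu.$$

*Proof.* By Taylor's theorem, the errors in $f$, $\|H\|$ and $\theta$ are $O(\|d\|^2)$, $O(\|d\|^{a+1})$ and $O(\|d\|^{b+1})$, uniformly in $z$ and $\lambda$. Since $|s^\alpha-t^\alpha|\le|s-t|^\alpha$ for $s,t\ge0$, and likewise for $\gamma$, the total error is
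$$O\big(\|d\|^2+\rho\|d\|^{(a+1)\alpha}+\rho\|d\|^{(b+1)\gamma}\big).$$
All three exponents lie in $[\nu,2]$, and $\|d\|\le2r$. ∎

The proof gives an $L$ that is polynomial in $r$, $\lambda_{\max}$, $\ell$ and a bound on the derivatives. We put $K=20L+16$ and let $L_f$ be a Lipschitz constant of $f$ on $\Omega$.

## 4. The relaxed penalty problem

This section concerns the minimization of $\phi$ over $\Omega\times\Lambda$, with $\rho\ge1$ and a tolerance $\mu\in(0,1]$ fixed.

### 4.1. The algorithm

Let $\Delta_i=2^{1-i}r$, and let $I$ be the first index with $\Delta_I^\nu\le\mu$.

**Algorithm 1.** *(The inner loop)*

*Step 1.* Start from a given $(z,\lambda)\in\Omega\times\Lambda$.

*Step 2.* Form the model at $z$. For $i=0,\dots,I$, find a trial point $(z+d^i,\lambda^i)\in\Omega\times\Lambda$ with $\|d^i\|\le2\Delta_i$ and
$$\psi(d^i,\lambda^i)\le\rho\mu+\min\{\psi(d,\lambda')\mid\|d\|\le\Delta_i,\ z+d\in\Omega,\ \lambda'\in\Lambda\}.\tag{6}$$
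Optionally, add finitely many other trial points from $\Omega\times\Lambda$.

*Step 3.* Let $(z^+,\lambda^+)$ be a trial point that minimizes the left side of
$$\phi(z^+,\lambda^+)+\rho\|z^+-z\|^\nu\le\phi(z,\lambda)-\rho\mu.\tag{7}$$
If (7) holds, replace $(z,\lambda)$ by $(z^+,\lambda^+)$ and go to Step 2. Otherwise return $(z,\lambda)$.

The optional points may come from the interior-point iteration of [15]. They do not affect the analysis.

### 4.2. Convergence of Algorithm 1

Call one execution of Steps 2 and 3 a *pass*. Let $D=\phi(z,\lambda)-\phi(z^+,\lambda^+)$ if (7) holds, and $D=0$ otherwise.

**Lemma 3.** *Algorithm 1 makes at most $1+(2rL_f+R_0)/\mu$ passes, where $R_0$ is the initial value of $R$. In each pass,*
$$\phi(z,\lambda)\le P(z')+K\rho(\|z'-z\|^\nu+\mu)+D\qquad\forall z'\in\Omega.\tag{8}$$

*Proof.* Each accepted step lowers $\phi$ by at least $\rho\mu$, and the total decrease is at most $2rL_f+\rho R_0$. This proves the first claim.

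Given $z'$, let $\lambda'$ attain $V(z')$, and take the largest $i\le I$ with $\Delta_i\ge\|z'-z\|$. Either $\Delta_i<2\|z'-z\|$ or $i=I$. In both cases $\Delta_i^\nu\le4\|z'-z\|^\nu+\mu$. By the choice in Step 3, Lemma 2 and (6),
$$\begin{aligned}\phi(z^+,\lambda^+)+\rho\|z^+-z\|^\nu&\le\psi(d^i,\lambda^i)+4(L+1)\rho\Delta_i^\nu\\&\le\psi(z'-z,\lambda')+\rho\mu+4(L+1)\rho\Delta_i^\nu\\&\le P(z')+\rho\mu+(5L+4)\rho\Delta_i^\nu\\&\le P(z')+K\rho\|z'-z\|^\nu+(K-1)\rho\mu.\end{aligned}$$
The left side is at least $\phi(z,\lambda)-D$ if (7) holds. It exceeds $\phi(z,\lambda)-\rho\mu$ otherwise. ∎

**Lemma 4.** *Let $(z,\lambda)$ be returned by Algorithm 1, and write $R=R(z,\lambda)$. If (5) holds at $z$, $\rho\ge4L_f\kappa$ and $4K\kappa^\nu R^{\nu-1}\le1$, then $R\le2K\mu$.*

*Proof.* In (8), let $z'$ be a nearest point of $\mathcal F$ to $z$. Since $\|z'-z\|\le\kappa R$,
$$\rho R\le L_f\kappa R+K\rho\kappa^\nu R^\nu+K\rho\mu\le\rho R/2+K\rho\mu.\qquad∎$$

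**Lemma 5.** *Let the data be subanalytic. Suppose that Algorithm 1 is called repeatedly with the same $\rho$ and arbitrary tolerances, each call starting at the previous output. Then $\sum\|z^+-z\|<\infty$, where the sum runs over all accepted steps.*

*Proof.* We may assume that infinitely many steps are accepted. The values of $\phi$ decrease to a limit $\phi^*$, so $D\to0$.

Extend $P$ by $+\infty$ outside $\Omega$. It is subanalytic and continuous on its compact domain. By [6, Theorem 3.1], near each critical point $\bar z$ such a function satisfies
$$|P(u)-P(\bar z)|^\vartheta\le C\operatorname{dist}(0,\partial P(u))$$
for some $C$ and $\vartheta<1$, where $\partial$ is the limiting subdifferential. The same holds near other points, because there the right side is bounded away from zero. Covering the compact set $\{P=\phi^*\}$, we obtain $C$ and $\vartheta\in[1-1/\nu,1)$ with
$$|P(u)-\phi^*|^\vartheta\le C\operatorname{dist}(0,\partial P(u))\tag{9}$$
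whenever $P(u)$ is close enough to $\phi^*$.

Consider an accepted step. By (7), $D\ge\rho\mu$ and $\|z^+-z\|\le D^{1/\nu}$. Let $u$ minimize $P+2K\rho\|\cdot-z\|^\nu$. By (8),
$$P(u)+2K\rho\|u-z\|^\nu\le P(z)\le\phi(z,\lambda)\le P(u)+K\rho\|u-z\|^\nu+(K+1)D.$$
Hence $\|u-z\|^\nu=O(D)$ and $|\phi(z,\lambda)-P(u)|=O(D)$. The optimality condition for $u$ gives
$$\operatorname{dist}(0,\partial P(u))\le2\nu K\rho\|u-z\|^{\nu-1}=O(D^{1-1/\nu}).$$

Put $\omega=\phi(z,\lambda)-\phi^*\ge D$. For all late steps, (9) yields $\omega^\vartheta=O(D^{1-1/\nu}+D^\vartheta)=O(D^{1-1/\nu})$. By concavity of $t^{1-\vartheta}$,
$$\|z^+-z\|\le D^{1/\nu}=O(D\omega^{-\vartheta})=O\big(\omega^{1-\vartheta}-(\omega-D)^{1-\vartheta}\big).$$
These bounds telescope. ∎

## 5. The algorithm for MPEC and its global convergence

**Algorithm 2.** *(The outer loop)*

*Step 1.* Choose $(z^0,\lambda^0)\in\Omega\times\Lambda$, $\rho_0\ge1$ and $\mu_0\in(0,1]$. Set $k=0$.

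*Step 2.* Run Algorithm 1 with $\rho=\rho_k$ and $\mu=\mu_k$. Start from $(z^k,\lambda^k)$, unless $(z^0,\lambda^0)$ has a strictly smaller value of $\phi$, in which case start there. Call the output $(z^{k+1},\lambda^{k+1})$.

*Step 3.* If $R(z^{k+1},\lambda^{k+1})>\sqrt{\mu_k}$, set $\rho_{k+1}=2\rho_k$. Otherwise set $\rho_{k+1}=\rho_k$. Put $\mu_{k+1}=\mu_k/2$, increase $k$ by one, and go to Step 2.

The algorithm does not use $L$, $L_f$ or $\kappa$.

**Theorem 1.** *Under Assumption 1, exactly one of the following holds.*

*(A) The penalty parameter is eventually a constant $\rho^*$. Every limit point $z^*$ of $\{z^k\}$ is feasible and satisfies*
$$f(z)\ge f(z^*)-K\rho^*\|z-z^*\|^\nu\qquad\forall z\in\mathcal F.\tag{10}$$
*In particular, $z^*$ is B-stationary. If the data are subanalytic, the whole sequence $\{z^k\}$ converges.*

*(B) $\rho_k\to\infty$. Every infeasible limit point is an infeasible stationary point. Every feasible limit point of the infinite subsequence $\{z^{k+1}\mid\rho_{k+1}>\rho_k\}$ is singular.*

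*Proof.* (A) For large $k$ we have $V(z^{k+1})\le\sqrt{\mu_k}$, so all limit points are feasible. Apply (8) with $D=0$ and $z'\in\mathcal F$, and pass to the limit. This gives (10). Since $\nu>1$, (10) implies $\nabla f(z^*)^\top d\ge0$ for every tangent direction $d$.

After one call with $\rho=\rho^*$, the merit value never exceeds that of $(z^0,\lambda^0)$. All later calls therefore start at the previous output, and Lemma 5 applies.

(B) Dividing (8) by $\rho_k$ gives, for all $z'\in\Omega$,
$$R(z^{k+1},\lambda^{k+1})\le V(z')+K(\|z'-z^{k+1}\|^\nu+\mu_k)+2rL_f/\rho_k.\tag{11}$$
Thus every limit point $z^*$ satisfies
$$V(z^*)\le V(z')+K\|z'-z^*\|^\nu\qquad\forall z'\in\Omega,\tag{12}$$
which proves the first assertion.

Now let $z^{k+1}\to z^*\in\mathcal F$ along indices with $\rho_{k+1}>\rho_k$, and suppose that EB$(\alpha,\gamma)$ holds at $z^*$. Taking $z'=z^*$ in (11) shows that $R(z^{k+1},\lambda^{k+1})\to0$ along these indices. For large $k$ among them, Lemma 4 gives
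$$R(z^{k+1},\lambda^{k+1})\le2K\mu_k\le\sqrt{\mu_k}.$$
This contradicts Step 3. ∎

**Theorem 2.** *Under Assumption 1, suppose that $\mathcal F\ne\emptyset$ has no singular point. Then there is $v_0>0$ such that case (A) occurs whenever $R(z^0,\lambda^0)<v_0$. If $\mathcal F\neq\emptyset$, this applies in particular*

*(1) with $(\alpha,\gamma)=(1,1/2)$, to the strongly monotone problems of Proposition 1(3);*

*(2) with all sufficiently small $\alpha$ and $\gamma$, to every problem with real analytic data. In this case $\{z^k\}$ converges to a B-stationary point.*

*Proof.* Take $\kappa>0$ such that (5) holds on $\Omega$, and put $v_0=(K\kappa^\nu)^{-1/(\nu-1)}$. If (B) occurs, there is an infeasible limit point $z^*$. Taking a nearest feasible point in (12) gives $V(z^*)\le K\kappa^\nu V(z^*)^\nu$, so $V(z^*)\ge v_0$.

On the other hand, the starting rule in Step 2 gives
$$R(z^{k+1},\lambda^{k+1})\le R(z^0,\lambda^0)+2rL_f/\rho_k.$$
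Hence $V(z^*)\le R(z^0,\lambda^0)<v_0$, a contradiction. The two special cases follow from Proposition 1. ∎

In case (1), a suitable start is obtained by choosing $x^0\in X$ and solving one strongly monotone variational inequality approximately.

## 6. Complexity results

The exponents are fixed in this section. Let $B$ bound on $\Omega$ the data and their derivatives of the orders in Assumption 1. "Polynomial" means polynomial in $n+m$, $r$, $\lambda_{\max}$, $B$, $\kappa$ and $1/\epsilon$, with these numbers given, and in the length of the rational input. Evaluating functions and derivatives, and comparing merit values, count as oracle operations.

### 6.1. Polynomial time above the thresholds

We use the following theorem of Bienstock [3]. Consider a rational quadratic objective and a fixed number of rational quadratic inequality constraints, one of them strictly convex. There is an algorithm that either proves infeasibility or returns a point with two properties: it violates each constraint by at most $\delta$, and its objective value exceeds that of no feasible point by more than $\delta$. The time is polynomial in the input length and $\log(1/\delta)$.

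**Theorem 3.** *Let Assumption 1 hold, let (5) hold on $\Omega$, and let $0<\epsilon\le1$. Put*
$$\rho=\max\{1,\ 4L_f\kappa,\ (2rL_f+1)(4K\kappa^\nu)^{1/(\nu-1)}\},$$
$$C_1=2+2(2K\kappa)^\nu,\qquad\mu=C_1^{-1}\big(\epsilon/(4K\rho)\big)^{\nu/(\nu-1)}.$$
*Run Algorithm 1, without optional trial points, from a point with $R\le1/\rho$.*

*(1) After $O(\epsilon^{-\nu/(\nu-1)})$ passes it returns a point $z$ within distance $\epsilon$ of an $\epsilon$-B-stationary point. For $(\alpha,\gamma)=(1,1/2)$ the bound is $O(\epsilon^{-3})$.*

*(2) If $\alpha>1/2$, $\gamma>1/3$ and $p+\ell$ is fixed, it can be implemented in polynomial time.*

*Proof.* (1) Lemma 3 bounds the number of passes. Since $\phi$ decreases, the output has $R\le(2rL_f+1)/\rho$. Lemma 4 therefore applies, and some $\hat z\in\mathcal F$ satisfies $\|\hat z-z\|\le2K\kappa\mu$.

Let $\tilde z$ minimize $f+2K\rho\|\cdot-z\|^\nu$ over $\mathcal F$. Comparison with $\hat z$ gives
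$$f(\tilde z)+2K\rho\|\tilde z-z\|^\nu\le f(z)+2L_fK\kappa\mu+2K\rho(2K\kappa\mu)^\nu.$$
By (8), $f(z)\le f(\tilde z)+K\rho(\|\tilde z-z\|^\nu+\mu)$. Adding these inequalities and using $\rho\ge4L_f\kappa$, we get $\|\tilde z-z\|^\nu\le C_1\mu$. Thus
$$\|\tilde z-z\|\le\big(\epsilon/(4K\rho)\big)^{1/(\nu-1)}\le\epsilon.$$
For $d\in\mathcal T(\tilde z;\mathcal F)$, minimality of $\tilde z$ gives
$$\nabla f(\tilde z)^\top d\ge-2\nu K\rho\|\tilde z-z\|^{\nu-1}\|d\|\ge-\epsilon\|d\|.$$

(2) The numbers $\rho$, $1/\mu$ and $I$ are polynomially bounded, so it suffices to achieve (6) in polynomial time. Here $a=1$ and $b\le2$. For fixed $\lambda$, the functions $\|\hat H\|^2$, $\hat c_i$, $\hat g_j$ and $\lambda^\top\hat g$ therefore have degree at most two in $d$.

On $\{\|d\|\le5r\}\times\Lambda$, the functions $\nabla f(z)^\top d$, $\|\hat H\|$ and $\hat\theta$ have a common polynomial bound $S$ on their values and Lipschitz constants. Changing $d$, $\lambda$, the Taylor coefficients, $\|\hat H\|$ or $\hat\theta$ by a polynomial multiple of $\xi\le1$ thus changes $\psi$ by at most $\rho S'\xi^{1/3}$, with $S'$ polynomial.

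Let $\xi$ be the reciprocal of a positive integer, and round the Taylor coefficients to multiples of $\xi$. Let $\lambda$ range over $\Lambda\cap\xi\mathbb Z^\ell$, and let $s,t$ range over the multiples of $\xi$ in $[0,S+1]$. For each triple, apply Bienstock's algorithm with $\delta=\xi^2$ to
$$\begin{aligned}\min\ &\nabla f(z)^\top d\\ \text{s.t. }&\|\hat H(d,\lambda)\|^2\le s^2,\quad\hat c(d)\le te,\quad\hat g(d)\le te,\quad-\lambda^\top\hat g(d)\le t,\\&\|d\|^2\le\Delta_i^2,\quad\|z+d\|^2\le r^2.\end{aligned}\tag{13}$$
This problem has $p+\ell+4$ constraints.

Whenever a point $d$ is returned, replace $z+d$ by $(1-\xi)(z+d)$ and round its coordinates toward zero to multiples of $\xi$. The result lies in $\Omega$, because $(1-\xi)(r+\xi)\le r$. It has moved by at most $\xi(r+1+\sqrt{n+m})$. Since $\Delta_i\ge\mu/2$, the new step has length at most $2\Delta_i$ provided that $\xi(r+2+\sqrt{n+m})\le\mu/2$. Keep the candidate with the least model value, computed to accuracy $\xi$.

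To estimate this value, let $(d^*,\lambda^*)$ attain the minimum in (6). Take the grid point $\lambda$ nearest to $\lambda^*$, and obtain $s,t$ by rounding $\|\hat H(d^*,\lambda)\|$ and $\hat\theta(d^*,\lambda)$ upward. Then $d^*$ is feasible for (13). So a point $d$ is returned with
$$\nabla f(z)^\top d\le\nabla f(z)^\top d^*+\xi^2,\qquad\|\hat H(d,\lambda)\|\le s+\xi,\qquad\hat\theta(d,\lambda)\le t+\xi^2.$$
After all roundings, the best candidate has model value at most $\psi(d^*,\lambda^*)+\rho S''\xi^{1/3}$, with $S''$ polynomial.

Hence (6) holds for a polynomially bounded $1/\xi$. The number of triples is then polynomial, since $\ell$ is fixed. The rounding keeps the bit length of the iterates polynomial. ∎

### 6.2. Hardness at the thresholds

The second construction below is inspired by the hardness of maximizing a cubic form over a ball [18]. Here the error-bound constant must also be controlled.

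**Theorem 4.** *Let $(\alpha,\gamma)$ be $(1/2,1/2)$ or $(1,1/3)$. Consider problems with polynomial data of degree at most three, $p\le5$ and $\ell=0$, which satisfy Assumption 1 and (5) on $\Omega$, and for which a feasible point is given. Unless P = NP, no polynomial-time algorithm finds a point within distance $\epsilon$ of an $\epsilon$-B-stationary point for all such problems.*

*Proof.* Let $A$ be a 0–1 matrix with $q\ge3$ columns and three ones in each row, and put
$$\Sigma=\{s\in\{-1,1\}^q\mid As+e=0\}.$$
Deciding whether $\Sigma\ne\emptyset$ is one-in-three satisfiability without negations, which is NP-complete [11, Problem LO4]. Every sign vector outside $\Sigma$ has $\|As+e\|\ge1$.

In both constructions $r=q+1$, the objective is $f=-t$, and $-t\le0$ and $t-1\le0$ are among the constraints. The symbols $C,C',C'',C_0$ denote numbers bounded by fixed polynomials in the size of $A$. The value of $C$ may change between occurrences. On $\Omega$ we will have $\theta\le C$.

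*The case $(1/2,1/2)$.* Let $x=t$, $y\in\Re^q$ and $F_i=y_i^2-t^2$, and add the constraint $\|Ay+te\|^2\le0$. With $v_s=(1,s)$,
$$\mathcal F=\{0\}\cup\{tv_s\mid s\in\Sigma,\ 0\le t\le1\}.\tag{14}$$
Given $z\in\Omega$, let $s$ be a sign vector of $y$, and let $t'$ be the projection of $t$ onto $[0,1]$. We have $\big||y_i|-|t|\big|\le|F_i|^{1/2}\le V(z)$ and $|t-t'|\le\theta\le CV(z)$. Hence $\|z-t'v_s\|\le CV(z)$.

If $s\in\Sigma$, this is (5). Otherwise
$$t'\le t'\|As+e\|\le\|Ay+te\|+CV(z)\le CV(z),$$
so $\|z\|\le CV(z)$ and (5) holds again.

*The case $(1,1/3)$.* Let $m=1$ and $F=y$. Then $|y|=\|H\|$, and we may ignore $y$. Let $x=(t,u,W)$, where $u\in\Re^q$ and $W$ is a $q\times q$ matrix with zero diagonal, measured in the Frobenius norm. Add the constraint functions
$$c_1=\|u\|^2-qt^2,\qquad c_2=\|W\|^2-q^2t^2,$$
$$c_3=t\|W\|^2-2u^\top Wu+(q^2-q)t^3+t\|Au+te\|^2.$$
For $t>0$, put $\bar u=u/t$ and $\bar W=W/t$. Expanding the squares shows that
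$$Q:=\sum_{i\ne j}(\bar W_{ij}-\bar u_i\bar u_j)^2+\sum_i(\bar u_i^2-1)^2+\|A\bar u+e\|^2=\frac{c_3}{t^3}+(\|\bar u\|^2+q-2)\frac{c_1}{t^2}.\tag{15}$$
Thus (14) holds with $v_s=(1,s,ss^\top-I_q)$.

Let $z\in\Omega$ and $\zeta=\theta^{1/3}$, and suppose first that $t>\zeta$. Then $\theta/t^2\le r(\zeta/t)^3\le r$, so $\|\bar u\|^2\le q+r$. By (15), $Q\le C'(\zeta/t)^2$. If $s$ is a sign vector of $u$, then $|\bar u_i-s_i|\le|\bar u_i^2-1|\le\sqrt Q$. It follows that
$$\|x/t-v_s\|\le C''\zeta/t,\qquad\|As+e\|\le C''\zeta/t.$$

Put $C_0=\max\{1,C''\}$. If $t>C_0\zeta$, then $s\in\Sigma$ and $\|x-tv_s\|\le C''\zeta$. Since $t\le1+\theta$, this gives (5). If $t\le C_0\zeta$, then $t\ge-\theta$ and $c_1,c_2\le\theta$ give $\|x\|\le C\zeta$. So (5) holds in this case too.

*Conclusion.* In both constructions $r$, $B$ and $\kappa$ are polynomially bounded, the origin is feasible, and $\|v_s\|\le q+1$. Take $\epsilon=1/(q+2)$.

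If $\Sigma=\emptyset$, then $\mathcal F=\{0\}$ and the output has $|t|\le\epsilon$. If $\Sigma\ne\emptyset$, every feasible point with $t<1$ has a tangent direction $v_s$, and $\nabla f^\top v_s=-1<-\epsilon\|v_s\|$. The output must then have $t\ge1-\epsilon$. The output therefore decides whether $\Sigma$ is empty. ∎
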